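# A short proof that order-2 bygone-state opacity is decidable in polynomial space

Claude

*Autonomous unpublished manuscript*

**Abstract** Two agents watch a finite-state automaton. Order-2 bygone-state opacity, introduced by Zhang, requires that the second agent can never be certain that the first has identified a given present or past state. Zhang showed that the property can be verified in doubly exponential time. We give a short proof of a stronger bound. For an $n$-state automaton, the property is equivalent to a language inclusion between nondeterministic automata with $2n$ and $2n^2$ states. It can therefore be verified in time $2^{n^2}$ times a polynomial, and also in polynomial space. The problem is PSPACE-complete. We also rederive Zhang's criterion directly from the definitions.

**Keywords** labeled finite-state automaton, order-2 bygone-state opacity, concurrent composition, language inclusion

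## 1 Introduction

Let $G$ be a finite-state automaton known to two agents $A_1$ and $A_2$. Agent $A_i$ sees the events of $G$ through a labeling function $\ell_i$, and $A_2$ knows $\ell_1$. Using what it has seen before and after some instant, $A_1$ may be able to identify the state of $G$ at that instant. The automaton is *order-2 bygone-state opaque* if $A_2$ can never be certain that this has happened.

Zhang [11] introduced this property and proved that it can be verified in doubly exponential time. His method nests two powerset constructions on $G$, nests two more on the inverse of $G$, and tests a criterion on the product of the results. It thereby computes every state estimate that $A_2$ might attribute to $A_1$.

To decide the property, one does not need these estimates. Agent $A_1$ is uncertain about a run exactly when a second run looks the same to $A_1$ and is in a different state at the chosen instant. An automaton on pairs of states can guess that second run. What remains is an ordinary language inclusion.

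The ingredients are known. Pairing runs is the idea of the twin plant [4] and of the concurrent composition [12]. The closest work is that of Cui, Yin, Li and Giua [3], who proposed tracking state pairs to save one exponential when $A_1$ estimates the *current* state. Zhang, Han, Giua and Seatzu [13] dispute the correctness of the procedures in [3] and give an exponential-time algorithm of their own; see also [2]. Marking a past instant by a new letter that joins two copies of an automaton follows the reduction of infinite-step opacity [8] to current-state opacity by Balun and Masopust [1]. Our contribution is to combine pairs with a marker for the bygone-state problem. The proofs use no result of these papers or of [11].

The results hold for arbitrary nondeterministic automata and arbitrary labeling functions. Theorem 3.1 gives the inclusion, and Theorem 3.2 deduces the exponential-time and polynomial-space bounds. These two theorems and Fact 1 form the whole proof of the verification result. Two independent complements follow: PSPACE-completeness (Theorem 3.4) and Zhang's criterion in its original form (Theorem 3.5).

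## 2 Preliminaries

### 2.1 Notation

We write $\epsilon$ for the empty word, $w^R$ for the reversal of a word $w$, and $\subset$ for inclusion, not necessarily strict. The letter $\#$ belongs to none of the given alphabets. For a sequence $u=(e_1,f_1)\dots(e_k,f_k)$, put $u(L)=e_1\dots e_k$ and $u(R)=f_1\dots f_k$.

### 2.2 Labeled finite-state automata

A *finite-state automaton* (FSA) $G=(Q,E,\delta,Q_0)$ has a finite state set $Q$, a finite event set $E$, transitions $\delta\subset Q\times E\times Q$, and initial states $Q_0\subset Q$. We write $q\xrightarrow{s}q'$ for a run from $q$ to $q'$ with event sequence $s\in E^*$. In particular, $q\xrightarrow{\epsilon}q'$ means $q=q'$. The language $L(G)$ consists of the event sequences of runs that start in $Q_0$.

A *labeling function* $\ell:E\to\Sigma\cup\{\epsilon\}$ extends to words letter by letter. An event $e$ is *observable* if $\ell(e)\ne\epsilon$. The triple $\mathcal S=(G,\Sigma,\ell)$ is a *labeled finite-state automaton* (LFSA).

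**Definition 1** A *split run* of $\mathcal S$ is a run
$$\pi:\quad q_0\xrightarrow{s}q\xrightarrow{t}q',\qquad q_0\in Q_0,$$
with a distinguished intermediate position. Either of $s,t$ may be empty. The *pivot* of $\pi$ is $q$, and its *view* is $\ell(\pi)=\ell(s)\#\ell(t)$. For $C\subset Q$, let
$$V(\mathcal S,C)=\{\ell(\pi)\mid \pi\text{ is a split run with pivot in }C\}.$$

The *bygone-state estimate* $\mathcal M_\ell(G,\alpha,\alpha\beta)$ is the set of pivots of the split runs with view $\alpha\#\beta$.

### 2.3 The concurrent composition

**Definition 2** ([12]) The *concurrent composition* $\mathrm{CC}_\ell(G,G)$ is the FSA with states $Q\times Q$ and initial states $Q_0\times Q_0$. Its events are

- $(e,f)$, for $e,f\in E$ with $\ell(e)=\ell(f)\neq\epsilon$;
- $(e,\epsilon)$ and $(\epsilon,e)$, for $e\in E$ with $\ell(e)=\epsilon$.

It has a transition $(p,q)\xrightarrow{(e,f)}(p',q')$ exactly when $p\xrightarrow{e}p'$ and $q\xrightarrow{f}q'$ in $G$.

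**Fact 1** *The composition has a run $(p,q)\xrightarrow{u}(p',q')$ with $u(L)=s$ and $u(R)=t$ if and only if $G$ has runs $p\xrightarrow{s}p'$ and $q\xrightarrow{t}q'$ with $\ell(s)=\ell(t)$.*

**Proof** For "only if", project onto the two components. For "if", note that the two runs have equally many observable transitions, with matching labels. Execute their $k$-th observable transitions jointly, for each $k$. Before, between and after these joint steps, execute the unobservable transitions of the first run and then those of the second. ∎

## 3 Order-2 bygone-state opacity

### 3.1 Formulation

Fix an FSA $G=(Q,E,\delta,Q_0)$ with $n=|Q|$, and labeling functions $\ell_i:E\to\Sigma_i\cup\{\epsilon\}$ for $i=1,2$. Write $G_{A_i}=(G,\Sigma_i,\ell_i)$. For a split run $\pi:q_0\xrightarrow{s}q\xrightarrow{t}q'$, the estimate of $A_1$ is
$$M(\pi)=\mathcal M_{\ell_1}(G,\ell_1(s),\ell_1(st)).$$
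Thus $M(\pi)$ is the set of pivots of the split runs $\rho$ with $\ell_1(\rho)=\ell_1(\pi)$. Call $\pi$ *ambiguous* if $|M(\pi)|>1$.

**Definition 3** ([11, Definition 6]) The FSA $G$ is *order-2 bygone-state opaque with respect to $A_1$ and $A_2$* if, for every split run $\pi$ with $|M(\pi)|=1$, there is an ambiguous split run $\pi'$ with $\ell_2(\pi')=\ell_2(\pi)$.

From now on we simply say *opaque*.

### 3.2 Verification

#### 3.2.1 Step 1: opacity is an inclusion

Let $\mathcal P$ be the automaton $\mathrm{CC}_{\ell_1}(G,G)$, with each event $(e,f)$ given the label $\ell_2(e)$. So $\mathcal P$ follows two runs that look alike to $A_1$, and outputs what $A_2$ sees of the first one. Let
$$D=\{(p,q)\in Q\times Q\mid p\ne q\}.$$

**Theorem 3.1** *The FSA $G$ is opaque if and only if*
$$V(G_{A_2},Q)\subset V(\mathcal P,D).\tag{1}$$

**Proof** The estimate $M(\pi)$ contains the pivot of $\pi$, so either $|M(\pi)|=1$ or $\pi$ is ambiguous. In the second case, $\pi'=\pi$ meets the conclusion of Definition 3. Hence $G$ is opaque if and only if *every* split run has the same $\ell_2$-view as some ambiguous split run. The left side of (1) is the set of $\ell_2$-views of all split runs. It remains to show that the right side is the set of $\ell_2$-views of the ambiguous ones.

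A split run $\pi$ is ambiguous if and only if some split run $\rho$ with a different pivot satisfies $\ell_1(\rho)=\ell_1(\pi)$. Apply Fact 1 once before the pivots and once after them. It shows that such pairs $(\pi,\rho)$ are exactly the left and right components of the split runs of $\mathcal P$ with pivot in $D$. By the choice of labels, the view of such a run of $\mathcal P$ is $\ell_2(\pi)$. ∎

#### 3.2.2 Step 2: testing the inclusion

**Theorem 3.2** *Opacity can be verified in time $2^{n^2}m^{O(1)}$, where $m$ is the size of the input $(G,\ell_1,\ell_2)$. It can also be verified in space $m^{O(1)}$.*

**Proof** Given an LFSA $\mathcal S$ and a set $C$ of its states, take two copies of $\mathcal S$ and replace every event by its label. For each $r\in C$, add a $\#$-transition from $r$ in the first copy to $r$ in the second. Keep the initial states of the first copy only, and let the accepting states be those of the second copy. The accepting paths of this automaton correspond to the split runs with pivot in $C$, so it accepts $V(\mathcal S,C)$.

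In polynomial time we thus obtain nondeterministic automata $N$ and $N'$, with $\epsilon$-transitions, for the left and right sides of (1). They have $2n$ and $2n^2$ states.

We finish with the standard inclusion test. Let $Z(w)$ be the set of states that $N'$ can reach by reading $w$. Consider all pairs $(x,Z(w))$ such that $N$ can reach $x$ by reading $w$. Inclusion (1) fails if and only if, in one of these pairs, $x$ is accepting and $Z(w)$ contains no accepting state.

The pairs are generated from the pairs $(x_0,Z(\epsilon))$, with $x_0$ initial, by following the transitions of $N$. Each step takes polynomial time, because $Z(wa)$ can be computed from $Z(w)$ and $a$. The set $Z(w)$ lies in the first copy when $x$ does, and in the second copy otherwise. So there are at most $2n\cdot2^{n^2}$ pairs, and a graph search gives the time bound.

Alternatively, guess a path to a failing pair, storing only the current pair. This detects non-opacity in nondeterministic polynomial space. Savitch's theorem $\mathrm{NPSPACE}=\mathrm{PSPACE}$ [9] gives the space bound. ∎

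This proves the doubly exponential bound of [11], with one exponential to spare.

**Example 3.3** Let $Q=\{0,1,2,3\}$ and $Q_0=\{0,1\}$, with transitions $0\xrightarrow{a}2$ and $0\xrightarrow{a}3$, and let $\ell_1(a)=\ell_2(a)=a$. Agent $A_1$ never knows the current state. However, the only transitions of $\mathcal P$ leave $(0,0)$, so
$$V(G_{A_2},Q)=\{\#,\ a\#,\ \#a\},\qquad V(\mathcal P,D)=\{\#,\ a\#\}.$$
Hence $G$ is not opaque. The missing word $\#a$ gives the reason: after seeing $a$, agent $A_2$ knows that $A_1$ has identified the initial state.

Now add $0\xrightarrow{b}2$ and $1\xrightarrow{b}3$, with $\ell_1(b)=b$ and $\ell_2(b)=a$. The left side of (1) does not change. The new transition $(0,1)\xrightarrow{(b,b)}(2,3)$ of $\mathcal P$ puts $\#a$ into the right side, so the enlarged automaton is opaque.

### 3.3 A matching lower bound

We use the following result of Kao, Rampersad and Shallit [5]: universality is PSPACE-complete for nondeterministic automata over a binary alphabet in which all states are accepting. In our terms, it is PSPACE-complete to decide whether an FSA $F$ over $\{a,b\}$, with a nonempty set of initial states, satisfies $L(F)=\{a,b\}^*$.

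**Theorem 3.4** *Verifying order-2 bygone-state opacity is PSPACE-complete.*

**Proof** Membership is Theorem 3.2. Given $F$ as above, let $G$ be the disjoint union of two copies of $F$ and one further initial state $z$, which carries loops on two new events $a',b'$. Let $\ell_1$ be the identity, and let $\ell_2$ remove primes.

Every split run in one copy of $F$ is ambiguous, as its twin in the other copy shows. A split run at $z$ with at least one event has estimate $\{z\}$. The empty split run at $z$ has view $\#$, as does an empty split run of $F$. So the $\ell_2$-views of the ambiguous split runs are the words $\alpha\#\beta$ with $\alpha\beta\in L(F)$. On the other hand, every $\alpha\#\beta$ with $\alpha,\beta\in\{a,b\}^*$ is the $\ell_2$-view of a split run at $z$. By the first paragraph of the proof of Theorem 3.1, $G$ is opaque if and only if $L(F)=\{a,b\}^*$. ∎

### 3.4 The order-2 observer criterion

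In [11], the doubly exponential bound is obtained from a criterion on a particular automaton. We have not needed that criterion, but we prove it too, so that the main theorem of [11] is covered as stated. The argument condenses the forward–backward decomposition used there, which for one agent goes back to Yin and Lafortune [10].

For an FSA $F$ and a labeling function $\ell$, the *observer* $\mathrm{Obs}_\ell(F)$ is the powerset automaton [7]. It is deterministic and complete. After reading $\alpha$, its state is the set of endpoints of the runs of $F$ that start in an initial state and have label sequence $\alpha$. The *inverse* $G^{\mathrm{inv}}$ is $G$ with all transitions reversed and all states initial.

For $F\in\{G,G^{\mathrm{inv}}\}$, let $\widehat F$ run $F$ and $\mathrm{Obs}_{\ell_1}(F)$ side by side from their initial states. Its states lie in $Q\times2^Q$. On an event $e$, the first component takes an $e$-transition of $F$ and the second reads $\ell_1(e)$. The *order-2 observer* and *order-2 inverse observer* of [11] are
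$$O=\mathrm{Obs}_{\ell_2}(\widehat G),\qquad O'=\mathrm{Obs}_{\ell_2}(\widehat{G^{\mathrm{inv}}}).$$
(We take the initial states that this construction produces, as in Definition 7 and the worked example of [11]. The explicit formulas after equation (16) of [11] differ from them.)

Let $T$ be the product in which $O$ and $O'$ move independently. Attach to each state $(Y,Y')$ of $T$ the family
$$Y\Cap Y'=\{X\cap X'\mid (q,X)\in Y\text{ and }(q,X')\in Y'\text{ for some }q\},$$
taken to be $\{\emptyset\}$ if there is no such $q$.

**Theorem 3.5** ([11, Theorem 3.6]) *The FSA $G$ is opaque if and only if, at every reachable state $(Y,Y')$ of $T$, the family $Y\Cap Y'$ contains a set with more than one element whenever it contains a singleton.*

**Proof** For $s,t\in E^*$, let $X_s$ be the set of states reached from $Q_0$ by a run with $\ell_1$-label sequence $\ell_1(s)$. Let $X'_t$ be the set of states from which a run with $\ell_1$-label sequence $\ell_1(t)$ starts. By the description of observer states, $O$ after $\alpha$ and $O'$ after $\beta^R$ are in the states
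$$Y_\alpha=\{(q,X_s)\mid q_0\xrightarrow{s}q\text{ for some }q_0\in Q_0,\ \ell_2(s)=\alpha\},$$
$$Y'_\beta=\{(q,X'_t)\mid q\xrightarrow{t}q'\text{ for some }q'\in Q,\ \ell_2(t)=\beta\}.$$
The reachable states of $T$ are the pairs $(Y_\alpha,Y'_\beta)$ with $\alpha,\beta\in\Sigma_2^*$.

A split run $\pi$ with pivot $q$ is just a run $q_0\xrightarrow{s}q$ from $Q_0$ followed by a run $q\xrightarrow{t}q'$. The same observation, applied to all split runs with view $\ell_1(\pi)$, gives $M(\pi)=X_s\cap X'_t$. Therefore
$$Y_\alpha\Cap Y'_\beta=\{M(\pi)\mid \ell_2(\pi)=\alpha\#\beta\}$$
if some split run has $\ell_2$-view $\alpha\#\beta$, and $Y_\alpha\Cap Y'_\beta=\{\emptyset\}$ otherwise. In the first case, the stated condition is Definition 3 for the split runs with that view. In the second case, it is vacuous. ∎

## 4 Conclusion

A single extra run certifies that $A_1$ is uncertain about a past state. Order-2 bygone-state opacity is therefore an inclusion between two automata of polynomial size. This gives a short verification proof, a single-exponential algorithm, and membership in PSPACE [6, 9], for which the problem is complete. The algorithm decides the property without listing the estimates that $A_2$ attributes to $A_1$, and we claim no improvement on [11] for computing those families. We have not determined whether the exponent $n^2$ is necessary.
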